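\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\B{\mathbb B}\def\Hm{\mathcal H}
\def\la{\langle}\def\ra{\rangle}\def\ox{\bar x}\def\oy{\bar y}
\def\ph{\varphi}\def\lm{\lambda}\def\al{\alpha}\def\ve{\varepsilon}
\def\dist{\operatorname{dist}}\def\h{\hfill$\triangle$\medskip}
\begin{document}
\begin{center}
{\bf HIGHER-ORDER SUBREGULARITY OF SUBDIFFERENTIALS ALONG MANIFOLDS:\\ THE EXACT THRESHOLD AND ITS APPLICATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} This paper determines when strong metric subregularity of order $q>1$ can hold along a whole manifold. We prove that the subdifferential of a convex function on $\R^n$ can be strongly $q$-subregular at every point of a $k$-dimensional $C^{1,\al}$ manifold, $1\le k<n$, if and only if $\al<(n-kq)/(q(n-k))$. In particular, this can happen on a curve exactly when $q<n$, and on a hypersurface exactly when $q<n/(n-1)$. Beyond the threshold we find the sharp bound for the Hausdorff dimension of such points on the manifold. The results tell how large the set of solutions can be at which quasi-Newton methods have order $q$ regardless of their matrices. They also give a sharp convex version of Whitney's counterexample to the Morse--Sard theorem.}

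\section{Introduction}

A set-valued mapping $F\colon\R^n\rightrightarrows\R^n$ is {\em strongly $q$-subregular} at a point $(\ox,\oy)$ of its graph if there are $\kappa,\gamma>0$ with
\begin{equation}\label{sub}
\|x-\ox\|\le\kappa\dist\big(\oy;F(x)\big)^q\quad\mbox{whenever }\ \|x-\ox\|\le\gamma .
\end{equation}
The case $q=1$ is classical \cite{dr}, and $q<1$ gives its H\"older version. Mordukhovich and Ouyang \cite{mo} observed that the orders $q>1$ are also meaningful, although metric regularity of such orders is not. They linked \eqref{sub} for $F=\partial f$ to growth of $f$ of order $1+1/q$, extending the results of \cite{ag,dmn} for $q=1$; see also \cite{zn}. They also showed that the property survives Lipschitzian perturbations and makes quasi-Newton methods converge with order $q$. Further stability results and algorithmic uses appear in \cite{cdk,myzz}, and \cite{lw} contains recent rates in the H\"older case.

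This theory concerns a single reference point. When the data of a problem vary, the solution typically moves along a curve or a manifold. The reach of the theory therefore depends on the following question: {\em can a solution move and keep its higher-order subregularity?}

For convex problems the classical facts suggest that it cannot. Growth of order less than two means infinite curvature in {\em all} directions, including those tangent to the manifold, while the restriction of a finite convex function to a $C^2$ curve is twice differentiable almost everywhere. In the limiting case $q=\infty$ of sharp growth there are only countably many such points, a special case of the structure theory of singularities \cite{aac,z}. Multifractal results such as \cite{bs} measure pointwise smoothness, which can be lost because of one direction, and so do not answer the question. The closest construction known to us is due to Kovalev and Maldonado \cite{km}. They found convex functions with quasiconformal gradients whose Jacobians are singular on a prescribed set of Hausdorff dimension less than one. Such sets are totally disconnected.

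We show that the answer is nevertheless positive, and we find its exact range. A convex function on $\R^n$ whose subdifferential is strongly $q$-subregular at every point of some $k$-dimensional $C^{1,\al}$ manifold exists {\em if and only if}
\begin{equation}\label{thr}
\al<\frac{n-kq}{q(n-k)} .
\end{equation}
The function can be taken continuously differentiable, with one modulus $\kappa$ for the whole manifold. As $q\downarrow1$, the right-hand side of \eqref{thr} tends to one. Thus a convex function can have infinite curvature in all directions along a $C^{1,\al}$ hypersurface for every $\al<1$. More generally, for $\al<1/q$ the supremum of the Hausdorff dimensions of such points on $k$-dimensional $C^{1,\al}$ manifolds is $\min\{k,\,n/q-(n-k)\al\}$.

By duality we also settle a question on smooth functions. Whitney \cite{w} constructed a function that is not constant on an arc of its critical points. We prove that gradients of convex functions can behave in the same way, up to the smoothness at which the Morse--Sard theorem forbids it for arbitrary mappings. Namely, for $\nu>2$ a strictly convex $C^\nu$ function of $n$ variables can have zero Hessian on a topological $k$-cell if and only if $\nu<1+n/k$.

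Several ideas in the proofs have earlier sources. Adding finer and finer corrugations goes back to Nash and Kuiper \cite{n,k}, and cycling through coordinates in a lacunary series goes back to Assouad \cite{a}. Our correction term is a paraproduct in the sense of Bony \cite{b}. For planar curves the mechanism resembles the one behind vertical curves of large dimension in the Heisenberg group \cite{ay}. The endpoint argument in Section~3 is an anisotropic relative of the density arguments in \cite{ba,m}. For the extension of convex jets in general, see \cite{am}.

The paper is arranged as follows. Section~2 recalls the relation between subregularity and growth. Section~3 proves the dimension bound, which needs no convexity. Section~4 contains the matching construction and the threshold \eqref{thr}. Section~5 gives the two applications, and Section~6 lists some remaining questions.

All norms are Euclidean, $\B(x,r)$ is a closed ball, and $\Hm^d$ is the $d$-dimensional Hausdorff measure. Manifolds are embedded, $C^{1,0}$ means $C^1$, and a {\em $k$-cell} is a homeomorphic image of $[0,1]^k$. The letters $c,C$ denote positive constants that may change from line to line. We always have
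$$
q>1\quad\mbox{and}\quad p:=1+1/q\in(1,2).
$$

\section{Subregularity and Growth}

For $f\colon\R^n\to(-\infty,\infty]$, let $G_q(f)$ be the set of points $\ox$ with $f(\ox)<\infty$ for which there are $\oy\in\R^n$ and $c,\gamma>0$ such that
\begin{equation}\label{gr}
f(z)\ge f(\ox)+\la\oy,z-\ox\ra+c\|z-\ox\|^p\quad\mbox{for all }\ z\in\B(\ox,\gamma).
\end{equation}
We write $\partial f$ for the limiting subdifferential \cite{rw}, which is the usual one if $f$ is convex. Recall that $\oy$ is a {\em proximal subgradient} at $\ox$ if $f(z)\ge f(\ox)+\la\oy,z-\ox\ra-\varrho\|z-\ox\|^2$ near $\ox$ for some $\varrho\ge0$. The next statement is a version of \cite[Theorem~3.4]{mo}. We include its short proof.

\begin{Proposition}[\bf subregularity versus growth]\label{pg} Let $f$ be lower semicontinuous, and let $\oy$ be a proximal subgradient of $f$ at $\ox$. If $\partial f$ is strongly $q$-subregular at $(\ox,\oy)$, then \eqref{gr} holds. If $f$ is convex, then \eqref{gr} implies
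\begin{equation}\label{mon}
\la w-\oy,z-\ox\ra\ge c\|z-\ox\|^p\quad\mbox{for all }\ z\in\B(\ox,\gamma),\ w\in\partial f(z),
\end{equation}
and hence \eqref{sub} for $F=\partial f$ with $\kappa=c^{-q}$.
\end{Proposition}
{\bf Proof.} We may assume that $\ox=\oy=0$ and $f(0)=0$, so $f_1:=f+\varrho\|\cdot\|^2\ge0$ near $0$. Choose $c>0$ with $\kappa(3c)^q<1/2$, and suppose that $f_1(z)<c\|z\|^p$ for a small $z\ne0$. Ekeland's principle and the sum rule give $u\in\B(z,\|z\|/2)$ with
$$
\dist\big(0;\partial f(u)\big)\le2c\|z\|^{1/q}+3\varrho\|z\|\le3c\|z\|^{1/q}.
$$
Then \eqref{sub} yields $\|z\|/2\le\|u\|\le\kappa(3c)^q\|z\|$, a contradiction. Since $p<2$, we obtain \eqref{gr} with the constant $c/2$. For convex $f$ and $w\in\partial f(z)$ we have $\la w,z\ra\ge f(z)$, which gives \eqref{mon}. \h

Thus, for a lower semicontinuous convex function, $G_q(f)$ is exactly the set of points at which $\partial f$ is strongly $q$-subregular for some subgradient.

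We also use a standard fact on lacunary series. Let $R>1$, $\lm_j=R^{-j}$, and $0<\beta<1$. Then
\begin{equation}\label{lac}
\Big[\|u_j\|_\infty\le C\lm_j^{\beta}\ \mbox{ and }\ \operatorname{Lip}u_j\le C\lm_j^{\beta-1}\mbox{ for all }j\ge1\Big]\ \Longrightarrow\ \sum_{j\ge1}u_j\mbox{ is $\beta$-H\"older}.
\end{equation}
To compare the values at $s$ and $t$, use the first bound when $\lm_j\le\|s-t\|$ and the second one otherwise.

\section{Necessary Conditions for $q$-Subregularity along Manifolds}

Given $1\le k\le n$ and $0\le\al<1/q$, put
\begin{equation}\label{par}
m:=n-k,\qquad\theta:=\frac1q-\al,\qquad d:=\frac kq+m\theta=\frac nq-(n-k)\al .
\end{equation}
The proof below attaches to points at mutual distance $r$ disjoint boxes in the dual space, with $k$ sides of order $r^{1/q}$ and $m$ sides of order $r^\theta$. Comparing volumes bounds the dimension by $d$. An additional chaining argument shows that the $d$-dimensional measure vanishes.

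\begin{Theorem}[\bf dimension bound]\label{up} Let $f\colon\R^n\to(-\infty,\infty]$ be any function, and let $M\subset\R^n$ be a $k$-dimensional $C^{1,\al}$ manifold with $0\le\al<1/q$. Then
$$
\Hm^d\big(G_q(f)\cap M\big)=0 .
$$
In particular, taking $M=\R^n$ gives $\Hm^{n/q}(G_q(f))=0$.
\end{Theorem}
{\bf Proof.} Cover $M$ by countably many pieces which, after a rotation, are graphs $x(t)=(t,v(t))$ over balls in $\R^k$ with
$$
\|\nabla v(t)\|\le L,\qquad\|\nabla v(s)-\nabla v(t)\|\le L\|s-t\|^\al .
$$
Split $G_q(f)$ into countably many sets, on each of which \eqref{gr} holds with common $c,\gamma$ and bounded $\oy$, and whose diameter is at most $\gamma$. Add the inequalities \eqref{gr} written at two points of such a set. It then suffices to prove $\Hm^d(S)=0$ for a nonempty subset $S$ of the ball that carries a bounded family of vectors $y_t$ with
\begin{equation}\label{m2}
\la y_s-y_t,x(s)-x(t)\ra\ge2c\|s-t\|^p\quad\mbox{for all }\ s,t\in S.
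\end{equation}
In this proof $C$ depends only on $n,q,\al,c,L$ and the bound for $y_t$.

For $t\in S$ and $w=(w',w'')\in\R^k\times\R^m$ define
$$
N_t(w):=\max\big\{\|w'+\nabla v(t)^*w''\|^q,\ \|w''\|^{1/\theta}\big\},\quad\rho_t(w):=N_t(w-y_t),\quad\rho(w):=\inf_{t\in S}\rho_t(w).
$$
The set $\{N_t\le r\}$ has volume $c_0r^d$ with $c_0$ independent of $t$ and $r$. The function $N_t$ is even, and $1/\theta\ge q$ gives
\begin{equation}\label{n1}
N_t(w+\tilde w)\le C\big(N_t(w)+N_t(\tilde w)\big),\qquad N_t(\lm w)\le\lm^qN_t(w)\ \mbox{ for }\ 0\le\lm\le1 .
\end{equation}
Since $\|w'+\nabla v(s)^*w''\|\le N_t(w)^{1/q}+L\|s-t\|^\al N_t(w)^\theta$ and $\theta q+\al q=1$, we also have
\begin{equation}\label{n2}
N_s(w)\le CN_t(w)^{\theta q}\big(N_t(w)+\|s-t\|\big)^{\al q}.
\end{equation}
Taylor's formula for $v$ yields
$$
|\la w,x(s)-x(t)\ra|\le N_t(w)^{1/q}\|s-t\|+LN_t(w)^\theta\|s-t\|^{1+\al}.
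$$
For any $w$, the left-hand side of \eqref{m2} equals $\la w-y_t,x(s)-x(t)\ra+\la w-y_s,x(t)-x(s)\ra$. Hence for $s\ne t$ the ratio $\xi:=\max\{\rho_s(w),\rho_t(w)\}/\|s-t\|$ satisfies $c\le\xi^{1/q}+L\xi^\theta$. This proves
\begin{equation}\label{n3}
\|s-t\|\le C\max\{\rho_s(w),\rho_t(w)\}\quad\mbox{for all }\ s,t\in S,\ w\in\R^n .
\end{equation}

Fix $K\ge1$, and let $\ve\in(0,1)$ be a number to be chosen in terms of $K$. For $0<r\le1/K$, let $S_r$ be a maximal subset of $S$ with mutual distances at least $r$. To $t\in S_r$ attach the box $Y_t:=\{\rho_t\le Kr\}$. All these boxes lie in a fixed bounded set. Call $t$ {\em full} if $\rho<\ve r$ on $Y_t$.

We first count the full points. Let $t$ be full and $w\in Y_t$. For an integer $J$ put $w_i:=y_t+(i/J)(w-y_t)\in Y_t$, $i=0,\ldots,J$. Set $u_0:=t$, and for $i\ge1$ take any $u_i\in S$ with $\rho_{u_i}(w_i)<\ve r$. By \eqref{n3} we have $\|u_i-t\|\le CKr$, so $N_{u_i}(w-y_t)\le CKr$ by \eqref{n2}. Then \eqref{n1} gives $\rho_{u_i}(w_{i+1})\le C(\ve+KJ^{-q})r$. Applying \eqref{n3} at $w_{i+1}$ and summing over $i$, we get
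$$
\|u_J-t\|\le C\big(J\ve+KJ^{1-q}\big)r .
$$
As $q>1$, we can choose $J$ and then $\ve$, independently of $r$, so that the right-hand side is at most $r/3$. If $w$ belonged to the boxes of two distinct full points, we could use the same $u_J$ for both, and their distance would be at most $2r/3$. Hence these boxes are disjoint, and there are at most $C(Kr)^{-d}$ full points.

Now let $t\in S_r$ be not full, and pick $w\in Y_t$ with $\rho(w)\ge\ve r$. For $\eta\in(0,1)$ put $W_t:=\{\tilde w\mid N_t(\tilde w-w)\le\eta r\}$. By \eqref{n1} we have $\rho_t\le CKr$ on $W_t$. Suppose that $\rho_s(\tilde w)<\eta r$ for some $\tilde w\in W_t$ and $s\in S$. Then $\|s-t\|\le CKr$ by \eqref{n3}, and \eqref{n1}, \eqref{n2} give
$$
\rho_s(w)\le C\big(\eta+\eta^{\theta q}K\big)r .
$$
This contradicts $\rho(w)\ge\ve r$ once $\eta$ is small in terms of $K$ and $\ve$. For such $\eta$ we thus have
$$
W_t\subset\Sigma_r:=\{0<\rho\le CKr\}.
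$$
By \eqref{n3} and the separation of $S_r$, each point lies in at most $CK^k$ of the sets $W_t$. So the number of points that are not full is at most $CK^k(\eta r)^{-d}\operatorname{vol}\Sigma_r$. The sets $\Sigma_r$ are measurable because $\rho$ is upper semicontinuous. They are bounded and decrease to the empty set as $r\downarrow0$, so their volumes tend to zero.

Together the two counts give $\limsup_{r\downarrow0}r^d\,\#S_r\le CK^{-d}$. The balls of radius $r$ centered in $S_r$ cover $S$, and $K$ is arbitrary. Therefore $\Hm^d(S)=0$. \h

Taking $k=1$ and $\al$ close to $1/q$, we see that $G_q(f)$ contains no smooth curve. If $f$ is semialgebraic and $q$ is rational, then $G_q(f)$ is semialgebraic and hence finite. This explains why the phenomenon of the next section is not seen in the usual examples.

\section{Sufficient Conditions and the Exact Threshold}

Here $1\le k<n$, and we keep the notation \eqref{par}. Our goal is to show that Theorem~\ref{up} describes the only obstruction.

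\begin{Theorem}[\bf convex functions with many $q$-subregular points]\label{low} Let $0\le\al<1/q$ and $d'<d$. There are a $C^{1,\al}$ mapping $v\colon\R^k\to\R^m$, a compact set $\Omega\subset\R^k$, a convex $C^1$ function $f\colon\R^n\to\R$, and a number $\kappa>0$ such that
\begin{equation}\label{uni}
\|z-\ox\|\le\kappa\|\nabla f(z)-\nabla f(\ox)\|^q\quad\mbox{for all }\ \ox=(t,v(t)),\ t\in\Omega,\ z\in\B(\ox,1),
\end{equation}
and the following assertions hold:

{\bf (i)} If $d>k$, then $\Omega$ is the cube $[-1/2,1/2]^k$.

{\bf (ii)} If $d\le k$, then the Hausdorff dimension of $\Omega$ exceeds $d'$.
\end{Theorem}

The mapping $v$ will be a sum of zigzags. Along the straight parts of a zigzag, a quadratic function of the normal variable supplies large curvature. Near the corners it supplies none, and there we concentrate a small part of the curvature created at the previous scale. The next lemma describes one such step.

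Fix $0<\Lambda\le\Pi$ and define on the real line
$$
\sigma^0(\tau):=\max\{0,\Lambda-\dist(\tau;2\Pi\Z)\},\qquad\sigma(\tau):=\frac12\int_{\tau-1}^{\tau+1}\sigma^0(u)\,du,
$$
$$
I:=2\Pi\Z+[-\Lambda,\Lambda],\qquad V:=2\Pi\Z+\{-\Lambda,0,\Lambda\},\qquad Z:=V+[-2,2].
$$
Then $0\le\sigma\le\Lambda$, $|\sigma'|\le1$, and $\operatorname{Lip}\sigma'\le1$. The set $Z$ is symmetric and has measure at most $12$ per period, so its density $\mu$ is at most $6/\Pi$. Define $A\in C^{1,1}(\R)$ by $A''=\mathbf 1_Z-\mu$ and $A(0)=A'(0)=0$. The function $A'$ is odd and periodic with $|A'|\le12$, and hence $A$ is periodic.

\begin{Lemma}[\bf one corrugation]\label{one} For $\tau\in I$, $\xi\in\R$, and $r:=|\xi-\tau|$ we have
$$
\big(\sigma(\xi)-\sigma(\tau)\big)^2+A(\xi)-A(\tau)-A'(\tau)(\xi-\tau)\ge\frac1{64}\min\{r,r^2\}-25\min\Big\{r,\frac{r^2}\Pi\Big\}.
$$
\end{Lemma}
{\bf Proof.} The left-hand side is at least $-24r$, which settles the case $r\ge\Pi$. Let $0<r<\Pi$ and, by symmetry, $\xi>\tau$. The Taylor remainder of $A$ equals
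$$
\int_\tau^\xi(\xi-u)\mathbf 1_Z(u)\,du-\frac{\mu r^2}2,\qquad\mbox{where }\ \frac{\mu r^2}2\le\frac{3r^2}\Pi .
$$
Suppose that $[\tau,\tau+3r/4]$ contains a point $u_0$ with $\dist(u_0;V)\le1$. Then the interval $[u_0,u_0+\min\{1,r/8\}]$ lies in $Z\cap[\tau,\xi-r/8]$, so the integral is at least $\min\{r,r^2\}/64$. Otherwise, since $\tau\in I$, the function $\sigma$ is affine with slope $\pm1$ on $[\tau,\tau+3r/4]$. In this case $|\sigma(\xi)-\sigma(\tau)|\ge3r/4-r/4=r/2$, which is enough. \h

\noindent{\bf Proof of Theorem~\ref{low}.} Since $d$ depends continuously on $\al$, the case $\al=0$ follows from that of small positive $\al$. So let $\al>0$.

{\bf Step 1:} {\em construction of the data.} Put $\ve:=10^{-4}$ and $\beta:=(1+\al-\theta)/2>0$. Take $R>1$ so large that $R^{-k/q}\le\ve$, $R^{-\beta}\le1/5$, and $R^{-m\theta}\le1/2$. Define $\sigma$, $A$, and $I$ as above with
\begin{equation}\label{pl}
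\Pi:=\ve^{-1}R^{k(1-1/q)},\qquad\Lambda:=\min\{\Pi,\ \ve R^{m\theta}\}.
\end{equation}
For $j\in\Z$ let $\lm_j:=R^{-j}$. Let $t^{(j)}$ be the coordinate of $t\in\R^k$ whose index is congruent to $j$ modulo $k$, and let $e_j$ be the standard basis vector of $\R^m$ whose index is congruent to $j$ modulo $m$. For $j\ge1$ set
$$
\sigma_j(t):=\sigma(t^{(j)}/\lm_j),\quad A_j(t):=A(t^{(j)}/\lm_j),\quad v_j:=\lm_j^{1+\al}\sigma_je_j,\quad b_j:=\lm_j^\theta\sigma_je_j .
$$
With all sums taken over positive indices, define $v:=\sum_jv_j$, $b:=\sum_jb_j$, and
\begin{equation}\label{phi}
\ph(t):=\|t\|^2+\frac14\sum_j\lm_j^pA_j(t)+\frac12\sum_j\la b_j(t),v_j(t)\ra+\sum_{i<j}\la b_i(t),v_j(t)\ra .
\end{equation}
By \eqref{lac}, $v$ is of class $C^{1,\al}$ and $b$ is $\theta$-H\"older. The series in \eqref{phi} converge absolutely in $C^1$, because $\|\lm_j^p\nabla A_j\|\le12\lm_j^{1/q}$ and $\|\nabla\la b_i,v_j\ra\|\le2\Lambda\lm_i^\theta\lm_j^\al$ for $i\le j$. Finally, put
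$$
x(t):=\big(t,v(t)\big),\qquad y(t):=\big(\nabla\ph(t)-\nabla v(t)^*b(t),\ b(t)\big),
$$
$$
\Omega:=\big\{t\in[-1/2,1/2]^k\ \big|\ t^{(j)}/\lm_j\in I\ \mbox{ for all }j\ge1\big\}.
$$
The function $f$ will have the value $\ph(t)$ and the gradient $y(t)$ at $x(t)$ for $t\in\Omega$.

Differentiating \eqref{phi} shows that the first component of $y(t)$ is $2t+\sum_ja_j(t)$, where
$$
a_j:=\frac14\lm_j^p\nabla A_j+\Big(\sum_{i<j}\nabla b_i\Big)^*v_j-\Big(\sum_{i<j}\nabla v_i\Big)^*b_j .
$$
The first inner sum has norm at most $C\lm_j^{\theta-1}$ and Lipschitz constant at most $C\lm_j^{\theta-2}$. For the second inner sum the corresponding bounds are $C$ and $C\lm_j^{\al-1}$. Hence $\|a_j\|_\infty\le C\lm_j^\theta$ and $\operatorname{Lip}a_j\le C\lm_j^{\theta-1}$. By \eqref{lac} we obtain
\begin{equation}\label{hol}
\|x(s)-x(t)\|\le C\|s-t\|,\qquad\|y(s)-y(t)\|\le C\|s-t\|^\theta\quad\mbox{for }\ s,t\in\Omega .
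\end{equation}

{\bf Step 2:} {\em the main inequality.} We claim that
\begin{equation}\label{key}
D(s,t):=\ph(s)-\ph(t)-\la y(t),x(s)-x(t)\ra\ge c\|s-t\|^p\quad\mbox{for all }\ s,t\in\Omega .
\end{equation}
Fix distinct $s,t\in\Omega$. For a $C^1$ mapping $u$ write $\Delta u:=u(s)-u(t)$ and $Tu:=\Delta u-\nabla u(t)(s-t)$. The definition of $y$ gives $D(s,t)=T\ph-\la b(t),Tv\ra$. We have the product rule
$$
T\la b_i,v_j\ra=\la\Delta b_i,\Delta v_j\ra+\la b_i(t),Tv_j\ra+\la v_j(t),Tb_i\ra,
$$
whose last two terms coincide when $i=j$. Put $\zeta_j:=\lm_j^{p/2}|\Delta\sigma_j|$. Since $\theta+1+\al=p$, we have $\la\Delta b_j,\Delta v_j\ra=\zeta_j^2$. The terms $\la b_i(t),Tv_j\ra$ with $i\le j$ cancel in $D(s,t)$, and there remains
\begin{equation}\label{id}
\begin{split}
D(s,t)={}&\|s-t\|^2+\frac14\sum_j\lm_j^pTA_j+\frac12\sum_j\zeta_j^2\\
&+\sum_{i<j}\Big(\la\Delta b_i,\Delta v_j\ra+\la v_j(t),Tb_i\ra-\la b_j(t),Tv_i\ra\Big).
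\end{split}
\end{equation}

For $j\in\Z$ let $r_j:=|s^{(j)}-t^{(j)}|$ and
$$
g_j:=\lm_j^p\min\{r_j/\lm_j,\ (r_j/\lm_j)^2\}=\min\{\lm_j^{1/q}r_j,\ \lm_j^{1/q-1}r_j^2\}.
$$
We estimate the second line of \eqref{id} first. From $|\la\Delta b_i,\Delta v_j\ra|\le R^{-\beta(j-i)}\zeta_i\zeta_j$ and $R^{-\beta}\le1/5$ we get
\begin{equation}\label{c1}
\sum_{i<j}|\la\Delta b_i,\Delta v_j\ra|\le\frac14\sum_j\zeta_j^2 .
\end{equation}
The bounds on $\sigma'$ give $\lm_i^p|T\sigma_i|\le2g_i$, and therefore
$$
|\la v_j(t),Tb_i\ra|+|\la b_j(t),Tv_i\ra|\le2\Lambda\big(R^{-(1+\al)(j-i)}+R^{-\theta(j-i)}\big)g_i\le4\Lambda R^{-\theta(j-i)}g_i .
$$
These terms vanish unless $m$ divides $j-i$, since otherwise $e_i\perp e_j$. By \eqref{pl} it follows that
\begin{equation}\label{c2}
\sum_{i<j}\Big(|\la v_j(t),Tb_i\ra|+|\la b_j(t),Tv_i\ra|\Big)\le8\Lambda R^{-m\theta}\sum_ig_i\le8\ve\sum_ig_i .
\end{equation}
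Next apply Lemma~\ref{one} with $\tau=t^{(j)}/\lm_j\in I$ and $\xi=s^{(j)}/\lm_j$. We have $r_j=r_{j-k}$, $\lm_j^{1/q}\le\ve\lm_{j-k}^{1/q}$, and $\lm_j^{1/q-1}/\Pi=\ve\lm_{j-k}^{1/q-1}$. Hence
\begin{equation}\label{c3}
\zeta_j^2+\lm_j^pTA_j\ge\frac1{64}g_j-25\ve g_{j-k}\quad\mbox{for all }\ j\ge1 .
\end{equation}
Note that $g_{1-k}+\cdots+g_0\le\|s-t\|^2$, because $\lm_j\ge1$ for $j\le0$. Substituting \eqref{c1}--\eqref{c3} into \eqref{id}, we arrive at
$$
D(s,t)\ge(1-7\ve)\|s-t\|^2+\Big(\frac1{256}-15\ve\Big)\sum_jg_j\ge\frac1{512}\sum_jg_j .
$$
Let $r:=\max_jr_j\in(0,1]$, and take a coordinate at which this maximum is attained. Among the indices $j\ge1$ belonging to this coordinate, choose the least one with $\lm_j\le r$. Then $\lm_j\ge R^{-k}r$, so $g_j=\lm_j^{1/q}r\ge R^{-k/q}r^p$. This proves \eqref{key}.

{\bf Step 3:} {\em convex extension.} Put $P:=p/\theta>1+q$ and $\ell_t(w):=\la x(t),w\ra-\ph(t)$. For a small $\eta>0$ define
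\begin{equation}\label{hdef}
h(w):=\max_{t\in\Omega}\big\{\ell_t(w)+\eta\|w-y(t)\|^P\big\},\qquad w\in\R^n .
\end{equation}
For $s,t\in\Omega$ we have $\ell_t(w)-\ell_s(w)=\la x(t)-x(s),w-y(s)\ra-D(t,s)$. Moreover, \eqref{hol} gives $\|w-y(t)\|^P\le C(\|w-y(s)\|^P+\|s-t\|^p)$. If $\eta$ is small enough, then \eqref{key} yields
$$
\ell_t(w)+\eta\|w-y(t)\|^P-\ell_s(w)\le C\|s-t\|\,\|w-y(s)\|-\frac c2\|s-t\|^p+\|w-y(s)\|^P .
$$
The exponent conjugate to $p$ is $1+q$, so Young's inequality gives
\begin{equation}\label{flat}
0\le h(w)-\ell_s(w)\le C\|w-y(s)\|^{1+q}+\|w-y(s)\|^P\quad\mbox{for all }\ s\in\Omega,\ w\in\R^n .
\end{equation}
The function $h$ is strictly convex and grows superlinearly. Its Fenchel conjugate $f:=h^*$ is therefore finite and of class $C^1$; see \cite[Theorems~25.5 and 26.3]{r}. The left inequality in \eqref{flat} gives $f(x(s))\le\ph(s)$. For $z\in\B(x(s),1)$ the right one gives
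$$
f(z)-\ph(s)-\la y(s),z-x(s)\ra\ge\max_{\|e\|\le1}\big\{\la e,z-x(s)\ra-C\|e\|^{1+q}\big\}\ge c\|z-x(s)\|^p .
$$
Thus $f(x(s))=\ph(s)$ and $\nabla f(x(s))=y(s)$, and \eqref{gr} holds with $\gamma=1$ and with $c$ independent of $s$. Now \eqref{uni} follows from Proposition~\ref{pg}.

{\bf Step 4:} {\em the size of $\Omega$.} The inequality $d>k$ means that $m\theta>k(1-1/q)$. In this case \eqref{pl} gives $\Lambda=\Pi$ for large $R$. Then $I=\R$, which proves (i).

Let $d\le k$, so that $\Lambda=\ve R^{m\theta}<\Pi$. The set $\Omega$ is a product of $k$ sets. Each factor is the intersection of $[-1/2,1/2]$ with the sets $\lm_jI$, where $j$ runs through one residue class modulo $k$. Every component interval of $\lm_jI$ contains at least
$$
N:=\lfloor\Lambda R^k/\Pi\rfloor-2=\lfloor\ve^2R^d\rfloor-2
$$
component intervals of $\lm_{j+k}I$, which are disjoint and shorter by the factor $R^k$. Take $R$ so large that $N\ge2$. Start from $[-\Lambda\lm_j,\Lambda\lm_j]$ with $j$ large; this interval lies in $[-1/2,1/2]$ and in all the earlier sets. Divide a unit mass equally among $N$ subintervals at each generation. The limit measure gives mass at most $Cr^{\log N/(k\log R)}$ to any interval of length $r$. Applying the mass distribution principle to the product of these $k$ measures shows that $\Omega$ has Hausdorff dimension at least $\log N/\log R$. This number tends to $d$ as $R\to\infty$, which proves (ii). \h

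Combining the two theorems gives the main result of the paper. We use Szpilrajn's theorem \cite[Chapter~VII]{hw}: a subset of $\R^n$ of zero $\Hm^k$ measure has topological dimension less than $k$.

\begin{Theorem}[\bf exact threshold]\label{main} Let $1\le k<n$, $q>1$, and $0\le\al\le1$. The following statements are equivalent:

{\bf (i)} $\al<(n-kq)/(q(n-k))$.

{\bf (ii)} There is a convex $C^1$ function on $\R^n$ whose gradient is strongly $q$-subregular, with a common modulus, at every point of some $k$-dimensional $C^{1,\al}$ manifold.

{\bf (iii)} $\Hm^k(G_q(f)\cap M)>0$ for some function $f$ and some $k$-dimensional $C^{1,\al}$ manifold $M$.\\[1ex]
Moreover, $G_q(f)$ has topological dimension at least $k$ for some convex $f$ if and only if $kq<n$.
\end{Theorem}
{\bf Proof.} Denote the right-hand side in (i) by $\al_*$, and note that $\al_*<1/q$. Condition (i) means that $d>k$, so (i)$\Rightarrow$(ii) follows from Theorem~\ref{low} by taking the graph of $v$ over the open cube. Proposition~\ref{pg} gives (ii)$\Rightarrow$(iii). If (i) fails, apply Theorem~\ref{up} with the exponent $\max\{\al_*,0\}\le\al$. For this exponent $d\le k$, so (iii) fails. If $kq<n$, the last assertion follows from (ii) with $\al=0$. If $kq\ge n$, it follows from $\Hm^{n/q}(G_q(f))=0$ and Szpilrajn's theorem. \h

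The examples obtained in this way are stable under perturbations.

\begin{Corollary}[\bf stability and density] Let $f$ and $M$ be the function and the manifold from Theorem~{\rm\ref{main}(ii)}. If $f_0\colon\R^n\to\R$ is convex or has a locally Lipschitzian gradient, then $M\subset G_q(f_0+\eta f)$ for every $\eta>0$. Hence every finite convex function is a locally uniform limit of convex functions whose subdifferentials are strongly $q$-subregular at each point of $M$ for some subgradient.
\end{Corollary}
{\bf Proof.} The function $f_0$ has a proximal subgradient at every point. Add the corresponding inequality to \eqref{gr} for $\eta f$, and use $p<2$. Then let $\eta\downarrow0$. \h

\section{Applications to Quasi-Newton Methods and Flat Points}

Let $f\colon\R^n\to\R$ be convex. As in \cite{mo}, consider the generalized equation $0\in g(x)+\partial f(x)$ and the iteration
\begin{equation}\label{qn}
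0\in g(x_i)+B_i(x_{i+1}-x_i)+\partial f(x_{i+1}).
\end{equation}
We assume that the matrices $B_i$ are symmetric with eigenvalues in $[\beta,1/\beta]$ for some $\beta\in(0,1]$, so $x_{i+1}$ exists and is unique. It is known that subregularity gives fast convergence; see \cite[Theorem~5.1]{mo} and, for the proximal point method, \cite{l}. We record a version with a converse, which turns Theorem~\ref{main} into a statement about algorithms.

\begin{Theorem}[\bf solutions with convergence of order $q$] Let $\oy\in\partial f(\ox)$. Then $\partial f$ is strongly $q$-subregular at $(\ox,\oy)$ if and only if for every $\beta$ and every Lipschitzian $g\colon\R^n\to\R^n$ with $g(\ox)=-\oy$ there are $C,\gamma>0$ such that each step of \eqref{qn} from $x_i\in\B(\ox,\gamma)$ satisfies
\begin{equation}\label{ord}
\|x_{i+1}-\ox\|\le C\|x_i-\ox\|^q .
\end{equation}
Consequently, the points $\ox$ having this property for some $\oy$ can fill a $k$-dimensional $C^{1,\al}$ manifold if and only if \eqref{thr} holds. In that case $f$ can be chosen so that $C$ and $\gamma$ depend only on $f$, $\beta$, and $\operatorname{Lip}g$, and not on the point of the manifold.
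\end{Theorem}
{\bf Proof.} Assume strong $q$-subregularity. The vector $w:=-g(x_i)-B_i(x_{i+1}-x_i)$ belongs to $\partial f(x_{i+1})$, and
$$
w-\oy=e-B_i(x_{i+1}-\ox)\quad\mbox{with }\ e:=g(\ox)-g(x_i)+B_i(x_i-\ox).
$$
Here $\|e\|\le(\operatorname{Lip}g+1/\beta)\|x_i-\ox\|$. Monotonicity of $\partial f$ gives $\beta\|x_{i+1}-\ox\|\le\|e\|$, so \eqref{mon} applies at $x_{i+1}$ when $x_i$ is close to $\ox$. It yields $c\|x_{i+1}-\ox\|^p\le\|e\|\,\|x_{i+1}-\ox\|$, which implies \eqref{ord}.

Conversely, take $g\equiv-\oy$ and let $B_i$ be the identity. If $w\in\partial f(z)$, then $z$ is the successor of $z+w-\oy$. For $(z,w)$ near $(\ox,\oy)$ we thus have $\|z-\ox\|\le C(\|z-\ox\|+\|w-\oy\|)^q$. Since $q>1$, this gives $\|z-\ox\|\le C\|w-\oy\|^q$ on a smaller neighborhood. For $w$ away from $\oy$ the same estimate holds after increasing $C$. The remaining assertions follow from Theorem~\ref{main} and the uniform growth obtained in Step~3 above. \h

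We turn to the dual side of the construction. For real $\nu\ge1$, the class $C^\nu$ consists of the $C^{\lfloor\nu\rfloor}$ mappings whose derivatives of order $\lfloor\nu\rfloor$ are locally $(\nu-\lfloor\nu\rfloor)$-H\"older. Moreira's form of the Morse--Sard theorem \cite{m} gives
\begin{equation}\label{ms}
\Hm^{n/\nu}\big(F(\{\nabla F=0\})\big)=0
\end{equation}
for every $C^\nu$ mapping $F$ from an open subset of $\R^n$ to $\R^n$. Hence the gradient of a $C^{n+1}$ function is constant on each connected set on which the Hessian vanishes. This fact is used in the theory of convex hypersurfaces; see \cite{s}. The next theorem shows that convexity does not allow any lowering of the smoothness in it.

\begin{Theorem}[\bf sharp convex Whitney examples]\label{wh} Let $1\le k<n$ and $\nu>2$. A strictly convex $C^\nu$ function on an open ball of $\R^n$ whose Hessian vanishes on a $k$-cell exists if and only if $\nu<1+n/k$.
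\end{Theorem}
{\bf Proof.} The gradient of such a function is continuous and injective. It therefore maps the $k$-cell onto a $k$-cell, which has positive $\Hm^k$ measure by Szpilrajn's theorem. Applying \eqref{ms} to the gradient gives $n/(\nu-1)>k$.

Conversely, choose $q$ with $\nu<1+q<1+n/k$, and put $N:=\lfloor\nu\rfloor$. The number $\chi:=p/\theta-1-q$ is positive and tends to zero as $\al\downarrow0$. Fix $\al>0$ so small that
$$
d>k\quad\mbox{and}\quad\nu':=1+q-(N+1)\chi>\nu .
$$
Take the cube $\Omega$ and the objects $x,y,\ell_t,h$, and $P=1+q+\chi$ from the proof of Theorem~\ref{low}. Adding \eqref{key} for $(s,t)$ and $(t,s)$ gives
\begin{equation}\label{inv}
\|s-t\|\le\|x(s)-x(t)\|\le C\|y(s)-y(t)\|^q .
\end{equation}
Thus $\Gamma:=y(\Omega)$ is a $k$-cell. Let $U$ be an open ball containing $\Gamma$, and let $\delta(w):=\dist(w;\Gamma)$. By \cite[Chapter~VI, Theorem~2]{st} there is a function $\tilde\delta$, smooth off $\Gamma$, with $c\delta\le\tilde\delta\le C\delta$ and $\|\nabla^j\tilde\delta\|\le C_j\delta^{1-j}$. Put $\varrho:=\tau\tilde\delta^{1+\chi}$, where $\tau>0$ is so small that $\varrho\le\delta/8$ and $\|\nabla\varrho\|\le1/2$ on $U\setminus\Gamma$. Take a smooth even probability density $\psi$ supported in the unit ball, and define
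$$
H(w):=\int h\big(w+\varrho(w)z\big)\psi(z)\,dz,\qquad w\in U .
$$
This function is smooth off $\Gamma$ and equals $h$ on $\Gamma$.

We first check that $\nabla^2H$ is positive definite off $\Gamma$. Fix $w_0\in U\setminus\Gamma$, let $\delta_0:=\delta(w_0)$, and let $y(s)$ be a point of $\Gamma$ nearest to $w_0$. On $\B(w_0,\delta_0/2)$ every function under the maximum in \eqref{hdef} is strongly convex with modulus $c\delta_0^{P-2}$, and hence so is $h$. By \eqref{flat} the convex function $h-\ell_s$ lies between $0$ and $C\delta_0^{1+q}$ on $\B(w_0,\delta_0)$. It is therefore $C\delta_0^q$-Lipschitz on $\B(w_0,\delta_0/2)$. Suppose for the moment that $h$ is smooth. For a unit vector $e$ put $e_z:=e+\la\nabla\varrho(w),e\ra z$. Since $\psi$ is even, for $w$ near $w_0$ we have
\begin{align*}
\la\nabla^2H(w)e,e\ra&=\int\Big(\la\nabla^2h\,e_z,e_z\ra+\la\nabla^2\varrho(w)e,e\ra\la\nabla h-x(s),z\ra\Big)\psi(z)\,dz\\
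&\ge\frac c4\delta_0^{P-2}-C\tau\delta_0^{\chi-1+q},
\end{align*}
where the derivatives of $h$ are taken at $w+\varrho(w)z$. As $\chi-1+q=P-2$, a choice of small $\tau$ independent of $w_0$ makes the last expression at least $(c/8)\delta_0^{P-2}$. In general, apply this computation to ordinary mollifications of $h$, which obey the same two bounds on $\B(w_0,\delta_0/3)$. Strong convexity near $w_0$ is preserved in the limit.

Next we estimate the derivatives. Since $\psi$ is even,
$$
H(w)-\ell_s(w)=\int\big(h-\ell_s\big)(u)\,\psi\Big(\frac{u-w}{\varrho(w)}\Big)\varrho(w)^{-n}\,du\quad\mbox{for }\ w\in U\setminus\Gamma .
$$
On $U\setminus\Gamma$ we have $\|\nabla^j\varrho\|\le C_j\varrho^{1-j}$, so the $j$th derivatives of the kernel in $w$ are $O(\varrho^{-n-j})$. If $y(s)$ is nearest to $w$, then \eqref{flat} gives
\begin{equation}\label{der}
\|\nabla^j(H-\ell_s)(w)\|\le C\delta(w)^{1+q-j(1+\chi)}\le C\delta(w)^{\nu'-j},\qquad0\le j\le N+1 .
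\end{equation}
For every $t\in\Omega$ and $w\in U$, estimate \eqref{flat} also gives $|H(w)-\ell_t(w)|\le C\|w-y(t)\|^{1+q}$. Hence $\nabla H(y(t))=x(t)$. By \eqref{inv} and \eqref{der} we then have $\|\nabla H(w)-x(t)\|\le C\|w-y(t)\|^{\nu'-1}$, so $\nabla^2H$ exists and vanishes on $\Gamma$. Since $\nu'>N$, induction with \eqref{der} shows that $\nabla^jH$ exists, is continuous, and vanishes on $\Gamma$ for $2\le j\le N$. The estimate
$$
\|\nabla^NH(w)-\nabla^NH(\tilde w)\|\le C\|w-\tilde w\|^{\nu-N}
$$
follows from \eqref{der} with $j=N$ if $\|w-\tilde w\|\ge\delta(w)/2$, and with $j=N+1$ otherwise. Thus $H\in C^\nu$.

The Hessian of $H$ is positive semidefinite on $U$, so $H$ is convex. If $H$ were affine on a segment, that segment would lie in $\Gamma$, and $\nabla H$ would be constant on it. This is impossible, because $\nabla H(y(t))=x(t)$ and $x$ is injective. Hence $H$ is strictly convex. \h

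For example, a strictly convex function of two variables can have an arc of flat points and be of class $C^\nu$ for any prescribed $\nu<3$, but it cannot then be of class $C^3$.

\section{Concluding Remarks}

Higher-order subregularity of subdifferentials is not confined to isolated or totally disconnected sets of solutions. Even for differentiable convex functions it can hold uniformly along a manifold, and \eqref{thr} gives the exact relation between its order and the dimension and smoothness of that manifold.

Two questions are left open here. First, our manifolds are constructed together with the function, and it would be useful to have an intrinsic test for whether a given set lies in $G_q(f)$ for some convex $f$. Second, the proof of Theorem~\ref{up} rests on inequality \eqref{m2}, which we derived from growth. For maximal monotone operators that are not subdifferentials this route is unavailable, and we do not know the corresponding threshold.

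\end{document}
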